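# The Critical Metric Entropy for the Moving Window Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moving window rule is known to classify random functions consistently under two assumptions, one on covering numbers and one on the differentiation of the regression function. We ask whether covering numbers alone suffice when the smoothing factor is chosen from the data. The answer changes at metric entropy $\log(1/\varepsilon)\log\log(1/\varepsilon)$. Below this order, the rule is strongly consistent for every distribution, in every metric space. When the entropy is at most $c$ times this order, the worst limiting excess risk is exactly $\min\{1/2,\,c\log 2\}$ in $C[0,1]$ and $\min\{1/2,\,c\log\sqrt2\}$ in Hilbert space, with a similar formula in each $L^p$. Up to absolute constants, the same threshold decides universal consistency on every compact convex class.

***Index Terms*** — Classification, kernel rule, universal consistency, metric entropy, differentiation of measures.

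***AMS Classification:*** 62H30, 62G20, 28A15.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $X$ in a separable metric space $(\mathcal F,\rho)$ and $Y\in\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbf P\{Y=1|X=x\}$, and $L^*$ for the error probability of the Bayes rule $g^*=\mathbf 1_{\{\eta>1/2\}}$. With $B_{x,h}$ the closed ball of radius $h\in(0,\infty]$ about $x$, the *moving window rule* is

$$
g_{n,h}(x)=\begin{cases}1&\text{if }\sum_{i=1}^n(2Y_i-1)\mathbf 1_{\{X_i\in B_{x,h}\}}>0,\\0&\text{otherwise.}\end{cases}
$$

Its error probability given the data is denoted by $L_n(h)$.

Abraham, Biau and Cadre [1] proved that this rule is consistent under two assumptions. The first, **(H1)**, is that $\mu$ is carried by an increasing union of totally bounded sets $\mathcal F_k$, whose covering numbers dictate how slowly $h$ must decrease. The second is

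$$
A_h\eta(x):=\frac1{\mu(B_{x,h})}\int_{B_{x,h}}\eta\,\mathrm d\mu\longrightarrow\eta(x)\quad\text{in }\mu\text{-probability as }h\to0.\tag{H2}
$$

Thus entropy controls the variance, while (H2), which involves the unknown $\eta$, controls the bias. The data-dependent choice of $h$ is left for later work in [1]. But a rule that selects $h$ needs only *some* good radii, whereas (H2) asks that all small radii be good. This suggests our question: **can a bound on the entropy alone replace (H2), and if so, which bound?**

Let $\mathcal N(\varepsilon,\mathcal G)$ be the least number of open balls of radius $\varepsilon$ that cover a totally bounded set $\mathcal G$. The answer depends on the index

$$
\kappa(\mathcal G)=\liminf_{\varepsilon\to0}\frac{\log\mathcal N(\varepsilon,\mathcal G)}{\log(1/\varepsilon)\,\log\log(1/\varepsilon)},
$$

where logarithms are natural. Let $\hat L_n$ be the error probability of the rule with $h$ selected by data splitting. Put $\mathcal E_p=L^p[0,1]$ for $1\le p<\infty$, $\mathcal E_\infty=C[0,1]$, and $\Lambda_p=2^{\max(1/p,\,1-1/p)}$. We prove that, for every $c\ge0$,

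$$
\sup\Big(\limsup_{n\to\infty}\mathbf E\hat L_n-L^*\Big)=\min\Big\{\frac12,\;c\log\Lambda_p\Big\}.\tag{1.1}
$$

The supremum is over all distributions for which $X$ lies in some $\mathcal G\subset\mathcal E_p$ with $\kappa(\mathcal G)\le c$. No other way of selecting $h$ improves this value, even with knowledge of the distribution.

Earlier work assumes a differentiation property, as in Cérou and Guyader [6] and Forzani, Fraiman and Llop [9], or derives it from additional structure. Assouad and Quentin de Gromard [4] obtain (H2) for all measures on spaces of finite de Groot dimension, and Aldaz [2] bounds the operators $A_h$ on geometrically doubling spaces. These are the closest positive results. They constrain every small ball, which a bound on $\mathcal N$ does not. Pestov [15] characterizes by Nagata dimension the complete separable spaces in which the nearest neighbor rule is universally consistent. Wang, Yu, Zhang, Zhang and Zhao [18] characterize the Gaussian measures on Hilbert space for which (H2) holds for all $\eta$. Meister [14] derives rates from entropy bounds under smoothness assumptions. Rules of a different kind are consistent in all separable spaces (Hanneke, Kontorovich, Sabato and Weiss [10]). To our knowledge, neither the threshold nor formula (1.1) has been considered before.

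Section 2 proves the lower bound in (1.1). Section 3 states the upper bound in a general metric space, and a two-sided criterion for convex classes. These are proved in Section 4.

## 2 Failure of the moving window rule for all smoothing factors

**Theorem 2.1** *Let $1\le p\le\infty$, $c>0$ and $0<\gamma<1/3$. There are a compact set $\mathcal G\subset\mathcal E_p$ with $\kappa(\mathcal G)\le c$ and a distribution on $\mathcal G\times\{0,1\}$ with $L^*=0$ such that, with probability one,*

$$
\liminf_{n\to\infty}\ \inf_{0<h\le\infty}L_n(h)\ge\min\{1/2,\,c\log\Lambda_p\}-3\gamma .
$$

*If $p=\infty$, the set $\mathcal G$ can be chosen to consist of 1-Lipschitz functions bounded by 1.*

The basic device, a tree whose vertices outweigh the branches below them, is due to Preiss [16]; see also [6] and Collins, Kumari and Pestov [7]. Here we must defeat all radii at once, at the least possible cost in entropy.

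**Preliminaries** Given integers $N_j$, put $Q_j=N_1\cdots N_j$ and $Q_0=1$. Consider finite or infinite words $w$ with letters $w_j\in\{1,\dots,N_j\}$, and write $w|j$ for the prefix of length $j$. A *cascade* is a mixture component of the law of $(X,Y)$, built from points $z_w$ as follows.

- The *leaves* are the points $z_w$ with $w$ infinite. They are distinct and share one label, and their words are uniformly distributed.
- The *hubs of level $j\ge1$* are the points $z_w$ with $w$ of length $j-1$. They carry the opposite label, and each has probability $a_j/Q_{j-1}$.

We regard each observation as generated together with its word. For $w$ of length $j\ge1$, let $S_w$ count the leaves among the first $n$ observations whose word begins with $w$. Let $Z_w$ count the observations drawn as the hub $w|(j-1)$. Let $F_{n,j}$ be the fraction of words of length $j$ with $S_w>Z_w$.

**Lemma 2.1** *Assume that $\log N_j=O(\log(j+1))$, that $a_jN_j\ge4$ for all $j$, and that $a_jN_j\to\infty$. Then, with probability one:*

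*(i) for all large $n$, $S_w<Z_w$ for every word whose length $j\ge1$ satisfies $Q_j\le n/\log^2n$;*

*(ii) $\sup_jF_{n,j}\to0$.*

**Proof** Put $u=n/Q_j$, so that $\mathbf ES_w\le u$ and $\mathbf EZ_w=a_jN_ju\ge4u$. By Chernoff's bounds,
$$\mathbf P\{S_w\ge2u\}+\mathbf P\{Z_w\le2u\}\le2e^{-u/3}.$$
Since $N_j\ge4$, at most $2n$ words are involved in (i), and each has $u\ge\log^2n$. The Borel–Cantelli lemma gives (i).

If $Q_j>n^2$, then $F_{n,j}\le1/n$. It remains to consider the indices with $n/\log^2n<Q_j\le n^2$. These satisfy $j\le2\log n$, hence $Q_{j-1}\ge n^{3/4}$ for large $n$, and the least of them tends to infinity with $n$.

Given $S_w+Z_w$, the variable $S_w$ is binomial with success probability at most $1/(a_jN_j)$. Markov's inequality therefore gives $\mathbf EF_{n,j}\le2/(a_jN_j)$. Changing one observation changes $F_{n,j}$ by at most $2/Q_{j-1}$. By McDiarmid's inequality [13],
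$$\mathbf P\{F_{n,j}>\mathbf EF_{n,j}+\delta\}\le\exp(-\delta^2\sqrt n/2).$$
A union bound and the Borel–Cantelli lemma give (ii). ■

Call a radius $h$ *bad at level $j$* for a cascade if, for every leaf $z_x$, the ball $B_{z_x,h}$ has two properties: it contains the hub $z_{x|(j-1)}$, and every observation in it with the label of the leaves is counted by $S_{x|j}$. At such a radius, Lemma 2.1 has the following consequences.

- Leaves labelled 1 are misclassified, except for a fraction that tends to zero uniformly in $j$ and $h$.
- Leaves labelled 0 are all misclassified, provided that $n$ is large and $Q_j\le n/\log^2n$.

**Example** Write $\Lambda=\Lambda_p$ and $\theta=\min\{1/2,c\log\Lambda\}$. Choose positive integers $s,m$ with $\theta-\gamma\le s/m\le\theta$ and $m>1/\gamma$. Let $a_j$ be proportional to $1/(j\log^2(j+1))$, with $\sum_ja_j=\gamma/(2m)$. Put $N_j=\lceil4\log(j+2)/a_j\rceil$ and $Q_j=N_1\cdots N_j$. Then $\log Q_j\sim j\log j$.

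Consider a tree whose root has $2m$ children $(i,y)$, with $1\le i\le m$ and $y\in\{0,1\}$. In the subtree of $(i,y)$, each vertex of depth
$$k_{ij}=i+(j-1)m,\qquad j\ge1,$$
has $2^yN_j$ children, and every other vertex has one child. Depths are measured from the root. Each positive integer equals $k_{ij}$ for exactly one pair $(i,j)$.

To each vertex $w$ of depth $l\ge1$ attach a unit vector $\xi_w\in\mathcal E_p$ supported in $[1/(l+1),1/l]$, as follows.

- If $p<\infty$, vectors of equal depth are at mutual distance $\Lambda$. Use disjointly supported functions for $p\le2$, and normalized Rademacher functions for $p>2$.
- If $p=\infty$, vectors attached to siblings are at mutual distance $2$. For $N$ siblings, divide the interval into $N$ equal parts. The $a$-th sibling has a tent of height $1$ on the $a$-th part and tents of height $-1$ on the others.

Put $R_k=\Lambda^{-k/s}$. Let $r_l=(R_{l-1}^p-R_l^p)^{1/p}$ if $p<\infty$, and $r_l=R_{l-1}$ if $p=\infty$. For a vertex or infinite branch $w$, of depth $|w|\le\infty$, define
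$$z_w=\sum_{1\le l\le|w|}r_l\,\xi_{w|l}.$$
Let $x$ be an infinite branch, let $w\ne x$, and let $k$ be the depth of their last common vertex. Since different depths use essentially disjoint intervals,

$$
R_k\le\|z_x-z_w\|\le\Lambda R_k.\tag{2.1}
$$

Equality holds on the left if $w=x|k$, and on the right if $w$ is infinite.

The set $\mathcal G$ of all the $z_w$ is compact, being a continuous image of the tree together with its boundary. Each of its points is within $R_k$ of some $z_w$ with $|w|\le k$. Hence
$$\log\mathcal N(2R_k,\mathcal G)\le(1+o(1))\frac km\log k,$$
and $\kappa(\mathcal G)\le s/(m\log\Lambda)\le c$. If $p=\infty$, the Lipschitz constant of $\xi_w$ grows polynomially with the depth $l$, while $r_l$ decreases geometrically. A dilation therefore gives the last assertion of the theorem.

Give the root label 0 and probability $2\gamma$. Make the subtree $(i,y)$ a cascade with branching numbers $2^yN_j$. Its leaves have label $y$ and total probability $(1-3\gamma)/(2m)$. Its hubs of level $j$ are its vertices of depth $k_{ij}$, with total probability $a_j$. The label is a function of $X$, so $L^*=0$. Lemma 2.1 applies to all $2m$ cascades.

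We bound $L_n(h)$ in four cases, which cover all radii. The bounds hold with probability one for large $n$, uniformly in $h$.

*Case 1: $h\ge\Lambda$.* Every window centered at a leaf contains all the data. All leaves receive the same label, so $L_n(h)\ge(1-3\gamma)/2$.

*Case 2: $1\le h<\Lambda$.* The window at a leaf labelled 1 contains the root and no leaf of another cascade. Its votes for 1 come from hubs or from the leaves of its own cascade. These have total probability at most $\gamma+1/(2m)<2\gamma$. By the law of large numbers the root outvotes them, and $L_n(h)\ge(1-3\gamma)/2$.

Otherwise $R_l\le h<R_{l-1}$ for some $l\ge1$. Put $J=\lceil l/m\rceil$.

*Case 3: $Q_{J+1}\le n/\log^2n$.* For $k=l,\dots,l+s-1$ we have $R_k\le h<\Lambda R_k$. Write $k=k_{ij}$. The $s$ values of $i$ are distinct, and $j\le J+1$. By (2.1), and because $h<1$, the radius $h$ is bad at level $j$ for both $(i,0)$ and $(i,1)$. Therefore $L_n(h)\ge(1-3\gamma)s/m-o(1)$.

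*Case 4: $Q_{J+1}>n/\log^2n$.* By (2.1), the window at a leaf $z_x$ meets only the subtree of $x|l$. Each cascade $(i,1)$ has at least $2^{J-1}Q_{J-1}$ vertices of depth $l$, all carrying the same mass of leaves. The fraction of its leaves with a nonempty window is thus at most

$$
\frac n{2^{J-1}Q_{J-1}}\le2^{1-J}N_JN_{J+1}\log^2n .
$$

Here $\log n\le2\log Q_{J+1}=O(J\log J)$. Thus $J\to\infty$ with $n$, and the fraction tends to zero uniformly. An empty window yields label 0, so $L_n(h)\ge(1-3\gamma)/2-o(1)$.

Since $(1-3\gamma)/2\ge(1-3\gamma)s/m\ge\theta-3\gamma$, Theorem 2.1 follows. ■

## 3 Consistent classification under an entropy bound

### 3.1 Notation and assumptions

The smoothing factor is selected by ordinary data splitting (Devroye, Györfi and Lugosi [8]). Put $n_1=\lceil n/2\rceil$ and
$$\mathcal H_n=\{i/j:1\le i,j\le n\}\cup\{\infty\}.$$
Let $\hat h_n$ be the least $h\in\mathcal H_n$ that minimizes the number of errors of $g_{n_1,h}$ on the last $n-n_1$ observations. Set $\hat L_n=L_{n_1}(\hat h_n)$.

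A set is *$r$-separated* if its points are at mutual distances greater than $r$. Let $\Lambda(\mathcal F)$ be the infimum of the numbers $\lambda>1$ for which there is an $M<\infty$ such that, for all $x$ and $h$, every $\lambda h$-separated subset of $B_{x,h}$ has at most $M$ points. For Banach spaces, constants of this kind go back to Kottman [12].

Our only assumption on the distribution is a quantitative form of (H1), with $0\le c<\infty$:

**(E$_c$)** There are totally bounded sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ with $\mu(\bigcup_k\mathcal F_k)=1$ and $\kappa(\mathcal F_k)\le c$ for all $k$.

Taking closures does not change $\kappa$, so we assume the $\mathcal F_k$ closed. Nothing is required of $\eta$. Finally, put
$$\Delta_\delta(h)=\mu\{|A_h\eta-\eta|\ge\delta\}.$$

### 3.2 Examples

• The triangle inequality gives $\Lambda(\mathcal F)\le2$ in every metric space.

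• We have $\Lambda(\mathcal E_p)\le\Lambda_p$, by a classical argument (Wells and Williams [19]). With normalized counting measures, the map $(u_i)_{i\le M}\mapsto(u_i-u_j)_{i,j\le M}$ has norm at most $2$, $\sqrt2$, $2$ for $p=1,2,\infty$ respectively. By the Riesz–Thorin theorem its norm is at most $\Lambda_p$ for every $p$. For $p<\infty$, apply this pointwise to $M$ functions forming a $\lambda$-separated subset of the unit ball, and integrate. We obtain $(1-1/M)\lambda^p\le\Lambda_p^p$, which bounds $M$ when $\lambda>\Lambda_p$.

• Every set of finite lower box dimension has $\kappa=0$. This covers any family of curves that depends in a Hölder way on finitely many bounded parameters.

• For $c>0$, the convex set $\{x\in\ell^2:|x_i|\le\exp(-e^{i/c})\text{ for all }i\ge1\}$ is infinite dimensional and has $\kappa=c$, by comparison of volumes.

• Hölder balls, the main example in [1], have $\kappa=\infty$. So do the usual balls of analytic functions on an interval, whose entropy is of order $\log^2(1/\varepsilon)$ (Kolmogorov and Tihomirov [11]).

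### 3.3 Results

**Theorem 3.1** [DIFFERENTIATION] *Under* (E$_c$), *for every $\delta>0$,*
$$\liminf_{h\to0}\Delta_\delta(h)\le c\log\Lambda(\mathcal F).$$

**Theorem 3.2** [EXCESS RISK] *Under* (E$_c$), *with probability one,*
$$\limsup_{n\to\infty}\hat L_n-L^*\le\min\{1/2,\;c\log\Lambda(\mathcal F)\}.$$
*In particular, the rule is strongly consistent under* (E$_0$).

Theorems 2.1 and 3.2, together with Fatou's lemma, give (1.1). That formula concerns the worst set of a given entropy. For convex sets, the threshold applies to each set individually.

**Theorem 3.3** [CONVEX CLASSES] *Let $\mathcal G$ be a compact convex subset of a separable Banach space $\mathcal F$. Put $\alpha=\log3$ and $\beta=\log(2/\sqrt3)$.*

*(i) If $\kappa(\mathcal G)<1/\alpha$, then $\hat L_n\to L^*$ with probability one for every distribution on $\mathcal G\times\{0,1\}$.*

*(ii) If $\kappa(\mathcal G)>1/\beta$, there are $\pi>0$ and a distribution on $\mathcal G\times\{0,1\}$ such that $L^*=0$ and $\liminf_n\inf_hL_n(h)\ge\pi$ with probability one.*

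*If $\mathcal F$ is a Hilbert space, both statements hold with*
$$\alpha=\limsup_{d\to\infty}\frac{\log\tau_d}d,\qquad\beta=\liminf_{d\to\infty}\frac{\log\tau_d}d,$$
*where $\tau_d$ is the kissing number of $\mathbb R^d$.*

**Remark 1** In any norm, a compact convex class with $\kappa\le0.9$ admits universal consistency, and one with $\kappa\ge7$ does not. In particular, even analyticity of the curves is not enough. We do not determine the critical constant for a general norm. In Hilbert space it is the reciprocal of the exponential growth rate of the kissing numbers, provided that rate exists.

**Remark 2** Condition (E$_0$) does not imply (H2). In the example of Section 2, keep a single cascade with leaves labelled 1, and let it branch at the depths $j^2$. Then $\log\mathcal N(2R_k,\mathcal G)=O(\sqrt k\log k)$, so $\kappa=0$. Yet at $h=R_{j^2}$ we have $A_h\eta\le1/(a_jN_j)\to0$ on the leaves, where $\eta=1$.

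## 4 Proofs

### 4.1 Preliminary results

We ignore the $\mu$-null set outside the support of $\mu$. The first lemma is a measure version of the Caro–Wei inequality of graph theory. It is the packing form of Lemma 4.2 in [1]; see also [2].

**Lemma 4.1** *If every $r$-separated subset of a Borel set $S$ has at most $M$ points, then*
$$\int_S\frac{\mu(\mathrm dx)}{\mu(B_{x,r})}\le M.$$

**Proof** Fix $\delta>0$ and put $W(x)=\mu(B_{x,r})+\delta$. Choose $x_1\in S$ with $W(x_1)\le(1+\delta)\inf_SW$. Then $\int_{S\cap B_{x_1,r}}W^{-1}\mathrm d\mu\le1+\delta$. Remove this ball from $S$ and repeat. The chosen points are $r$-separated, so $S$ is exhausted in at most $M$ steps. Let $\delta\downarrow0$. ■

Put $I_x(t)=-\log\mu(B_{x,e^{-t}})$, a nonnegative and nondecreasing function of $t\in\mathbb R$. For $\mathcal G$ closed and totally bounded, Jensen's inequality and Lemma 4.1 give

$$
\int_{\mathcal G}I_x(T+1)\,\mu(\mathrm dx)\le H(T):=\log\big(1+\mathcal N(e^{-T-1}/2,\mathcal G)\big).\tag{4.1}
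$$

The next lemma is the main step. Approximation by continuous functions proves differentiation when the averaging operators are uniformly bounded on $L^1$. The lemma shows that, on average over the radii in $[e^{-T},1]$, norms as large as $o(T/\log T)$ are harmless.

**Lemma 4.2** *There is a function $\omega$, depending only on $(\mu,\eta)$ and tending to $0$ at infinity, with the following property. Let $\mathcal G$ be closed and totally bounded, and suppose that $T\ge2$, $H(T)\le T^2$ and $1\le K\le T$. Let $(G_t)_{0\le t\le T}$ be a jointly measurable family of subsets of $\mathcal G$ such that*

$$
\int_{G_t\cap B_{y,e^{-t}}}\frac{\mu(\mathrm dx)}{\mu(B_{x,e^{-t}})}\le K\qquad\text{for all }y\in\mathcal F,\ t\in[0,T].\tag{4.2}
$$

*Then, for every $\delta>0$,*

$$
\frac1T\int_0^T\Delta_\delta(e^{-t})\,\mathrm dt\le\frac1T\int_0^T\mu(G_t^c)\,\mathrm dt+\frac1\delta\left(\sqrt{\frac{8K\log T}T}+\omega(T)\right).
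$$

**Proof** *Step 1: Lipschitz approximations.* For $s\in\mathbb R$, the $e^s$-Lipschitz functions in $L^2(\mu)$ form a convex set. It is closed, because an $L^2$ limit is Lipschitz on a set of full measure and extends to $\mathcal F$ with the same constant. Let $f_s$ be the projection of $\eta$ on this set. Truncation shows that $f_s$ may be taken with values in $[0,1]$.

Put $D(s)=\|\eta-f_s\|_2^2$. This function is nonincreasing and at most 1. It tends to 0 as $s\to\infty$, since bounded Lipschitz functions are dense in $L^2(\mu)$.

The projection satisfies $\langle\eta-f_s,f-f_s\rangle\le0$ for every $e^s$-Lipschitz $f\in L^2(\mu)$. Taking $f=f_{s'}$ with $s'<s$ gives

$$
\|f_s-f_{s'}\|_2^2\le D(s')-D(s).\tag{4.3}
$$

If $\varphi$ is bounded and $C$-Lipschitz, taking $f=e^s\varphi/C$ and using $\langle\eta-f_s,f_s\rangle\le1$ gives

$$
\langle\eta-f_s,\varphi\rangle\le Ce^{-s}.\tag{4.4}
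$$

*Step 2: one radius.* Put $\ell=4\log T$ and $\sigma=T^{-2}$. Fix $t\in[0,T]$, and let $h=e^{-t}$, $u=f_{t-\ell}$ and $v=f_{t+\ell}$. Write

$$
A_h\eta-\eta=(u-\eta)+(A_hu-u)+A_h(v-u)+A_h(\eta-v).
$$

The first term has $L^1$ norm at most $\sqrt{D(t-\ell)}$. The second is bounded by $e^{-\ell}\le1/T$. For the third, the Cauchy–Schwarz inequality, Fubini's theorem, (4.2) and (4.3) give

$$
\int_{G_t}|A_h(v-u)|\,\mathrm d\mu\le\Big(\int_{G_t}A_h\big[(v-u)^2\big]\mathrm d\mu\Big)^{1/2}\le\sqrt{K\big(D(t-\ell)-D(t+\ell)\big)}.
$$

For the fourth term, let $\psi$ equal 1 on $[0,he^{-\sigma}]$, vanish on $[h,\infty)$, and be linear in between. It is $2/(\sigma h)$-Lipschitz. Put

$$
U(x)=\frac1{\mu(B_{x,h})}\int\psi(\rho(x,y))\,(\eta-v)(y)\,\mu(\mathrm dy).
$$

Since $|\eta-v|\le1$,

$$
|A_h(\eta-v)(x)-U(x)|\le1-\frac{\mu(B_{x,he^{-\sigma}})}{\mu(B_{x,h})}\le I_x(t+\sigma)-I_x(t).
$$

Moreover $\int_{G_t}|U|\,\mathrm d\mu=\langle\eta-v,\varphi\rangle$, where

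$$
\varphi(y)=\int_{G_t}\operatorname{sign}U(x)\,\frac{\psi(\rho(x,y))}{\mu(B_{x,h})}\,\mu(\mathrm dx).
$$

Only points $x\in B_{y,h}\cup B_{y',h}$ contribute to $\varphi(y)-\varphi(y')$. By (4.2), $\varphi$ is therefore bounded and $4K/(\sigma h)$-Lipschitz. Inequality (4.4) yields
$$\int_{G_t}|U|\,\mathrm d\mu\le4Ke^{-\ell}/\sigma\le4/T.$$

*Step 3: averaging over radii.* By monotonicity and (4.1),

$$
\int_0^T\big(D(t-\ell)-D(t+\ell)\big)\mathrm dt\le2\ell,\qquad\int_0^T\!\!\int_{\mathcal G}\big(I_x(t+\sigma)-I_x(t)\big)\mu(\mathrm dx)\,\mathrm dt\le\sigma H(T)\le1.
$$

Adding the bounds of Step 2, and applying the Cauchy–Schwarz inequality in $t$, we get

$$
\frac1T\int_0^T\!\!\int_{G_t}|A_{e^{-t}}\eta-\eta|\,\mathrm d\mu\,\mathrm dt\le\sqrt{\frac{8K\log T}T}+\frac6T+\frac1T\int_0^T\sqrt{D(t-4\log T)}\,\mathrm dt .
$$

Let $\omega(T)$ be the sum of the last two terms, which tends to zero. Markov's inequality completes the proof. ■

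**Lemma 4.3** *For every $\delta>0$, with probability one,*
$$\limsup_{n\to\infty}\hat L_n\le\min\Big\{\frac12,\;L^*+2\delta+\inf_{0<h<\infty}\Delta_\delta(h)\Big\}.$$

**Proof** By Hoeffding's inequality, conditionally on the first $n_1$ observations,
$$\mathbf P\Big\{\hat L_n>\min_{h\in\mathcal H_n}L_{n_1}(h)+2\varepsilon\Big\}\le2(n^2+1)e^{-2\lfloor n/2\rfloor\varepsilon^2}.$$
So, with probability one, $\limsup\hat L_n\le\limsup L_n(h)$ for every positive rational $h$ and for $h=\infty$. The latter choice gives the limit $\min(\mathbf EY,1-\mathbf EY)\le1/2$.

Fix a rational $h$. By the law of large numbers and Fubini's theorem, with probability one the mean label in $B_{x,h}$ tends to $A_h\eta(x)$ for $\mu$-almost every $x$. If moreover $|A_h\eta(x)-\eta(x)|<\delta<|\eta(x)-1/2|$, then $g_{n,h}(x)=g^*(x)$ for large $n$. Since
$$L_n(h)-L^*=\int|2\eta-1|\,\mathbf 1_{\{g_{n,h}\ne g^*\}}\,\mathrm d\mu,$$
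we obtain $\limsup L_n(h)\le L^*+2\delta+\Delta_\delta(h)$.

Finally, $A_h\eta(x)$ is right-continuous in $h$, so $\limsup_{h'\downarrow h}\Delta_\delta(h')\le\Delta_\delta(h)$. The infimum over rational radii thus equals the infimum over all radii. ■

### 4.2 Proof of Theorems 3.1 and 3.2

Fix $k$, $b\in(0,1)$ and $\lambda>\Lambda(\mathcal F)$, and let $M$ be the constant associated with $\lambda$. Put $\mathcal G=\mathcal F_k$. Let $T\to\infty$ along a sequence on which $H(T)\le(c+o(1))T\log T$. Define

$$
G_t=\{x\in\mathcal G:\ I_x(t)-I_x(t-\log\lambda)\le b\log T\}.
$$

For $x\in G_t$ and $h=e^{-t}$, we have $\mu(B_{x,\lambda h})\le T^b\mu(B_{x,h})$. Lemma 4.1, with $S=B_{y,h}$ and $r=\lambda h$, therefore gives (4.2) with $K=MT^b$.

By monotonicity,
$$\int_0^T\big(I_x(t)-I_x(t-\log\lambda)\big)\mathrm dt\le I_x(T)\log\lambda.$$
Markov's inequality and (4.1) then give

$$
\frac1T\int_0^T\mu(\mathcal G\setminus G_t)\,\mathrm dt\le\frac{H(T)\log\lambda}{bT\log T}\le\frac{c\log\lambda}b+o(1).
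$$

Since $K\log T/T\to0$, Lemma 4.2 yields

$$
\liminf_{h\to0}\Delta_\delta(h)\le\liminf_{T\to\infty}\frac1T\int_0^T\Delta_\delta(e^{-t})\,\mathrm dt\le\mu(\mathcal F\setminus\mathcal F_k)+\frac{c\log\lambda}b .
$$

Let $k\to\infty$, $b\uparrow1$ and $\lambda\downarrow\Lambda(\mathcal F)$. This proves Theorem 3.1. Theorem 3.2 follows from Lemma 4.3 on letting $\delta\downarrow0$ along a sequence. ■

### 4.3 Proof of Theorem 3.3

For a finite dimensional subspace $V$, let $B_V$ be its closed unit ball, and let $M(V,\lambda)$ be the largest size of a $\lambda$-separated subset of $B_V$. We first collect known packing estimates.

**Lemma 4.4** *Let $(\alpha,\beta)$ be either pair in Theorem 3.3.*

*(i) If $\alpha'>\alpha$, there are $\lambda<1$ and $C$ such that $M(V,\lambda)\le Ce^{\alpha'\dim V}$ for all $V$.*

*(ii) If $\beta'<\beta$, there is $\lambda>1$ such that $M(V,\lambda)\ge e^{\beta'\dim V}$ for all $V$ of large enough dimension.*

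**Proof** Let $d=\dim V$. For a general norm, comparison of volumes gives $M(V,\lambda)\le(1+2/\lambda)^d$, which proves (i).

For (ii) we follow Arias-de-Reyna, Ball and Villa [3]. The sharp Young inequality (Beckner [5]) states that, for nonnegative functions on $\mathbb R^d$,
$$\iint f_1(x)f_2(y)f_3(x-y)\,\mathrm dx\,\mathrm dy\le(\sqrt3/2)^d\prod_{i=1}^3\|f_i\|_{3/2}.$$
So two independent uniform points of $B_V$ are within distance $\lambda$ with probability at most $(\lambda^{2/3}\sqrt3/2)^d$. By Lemma 4.1 for the uniform measure and Jensen's inequality, $M(V,\lambda)$ is at least the reciprocal of this number. Take $\lambda$ close to 1.

Now let $V$ be Euclidean. Two nonzero points of $B_V$ at distance at least 1 make an angle of at least $60^\circ$. The largest subset of $B_V$ with mutual distances at least 1 therefore has $\tau_d+1$ points. By Rogers [17], for fixed $R>1$, a ball of radius $R$ can be covered by $O(d^{5/2}R^d)$ unit balls. This gives
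$$M(V,1/R)=O(d^{5/2}R^d\tau_d).$$
Conversely, cover $B_V$ by balls of radius $1/R$, and dilate the one that contains the most points of a kissing configuration. This gives
$$\tau_d=O\big(d^{5/2}R^dM(V,\lambda)\big)\qquad\text{for }1<\lambda<R.$$
Both statements follow on taking $R$ close to 1. ■

Translations and dilations preserve $\kappa$, $\inf_h\Delta_\delta(h)$ and $\inf_hL_n(h)$. We may thus assume that $0\in\mathcal G\subset B_{0,1}$.

**Lemma 4.5** *Let $0<c<\infty$.*

*(i) If $\kappa(\mathcal G)<c$, there are arbitrarily large $T$ for which $\mathcal G$ lies within distance $e^{-2T}$ of a subspace of dimension at most $c\log T$. For these $T$, $H(T)=O(T\log T)$.*

*(ii) If $\kappa(\mathcal G)>c$, then for all large $T$ the set $\mathcal G$ contains a translate of $e^{-T}B_V$ for some $V$ with $\dim V\ge c\log T$.*

**Proof** For $d\ge1$ and $0<\varepsilon\le1$, we claim that one of the following holds.

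(a) The set $\mathcal G$ lies within distance $\varepsilon$ of a subspace of dimension less than $d$. In that case $\mathcal N(3\varepsilon,\mathcal G)\le(5/\varepsilon)^d$, by comparison of volumes.

(b) The set $\mathcal G$ contains a translate of $(\varepsilon/4)^dB_V$ with $\dim V=d$.

Indeed, if (a) fails, choose $x_1,\dots,x_d\in\mathcal G$, each at distance more than $\varepsilon$ from the span of its predecessors. For $v=\sum t_ix_i$ we have $|t_d|\le\|v\|/\varepsilon$ and $\|v-t_dx_d\|\le(1+1/\varepsilon)\|v\|$. By induction,
$$\sum_i|t_i|\le\big((1+1/\varepsilon)^d-1\big)\|v\|\le(2/\varepsilon)^d\|v\|.$$
If $\|v\|\le(\varepsilon/4)^d$, then $\sum|t_i|\le1/(d+1)$. The barycenter of $0,x_1,\dots,x_d$, shifted by $v$, then stays in their convex hull. This is (b).

Now put $d=\lceil c\log T\rceil$.

For (i), take $\varepsilon=e^{-2T}$, and suppose that (a) fails for all large $T$. Then $\mathcal G$ contains a $d$-dimensional ball of radius $R=\exp(-O(T\log T))$. With $\varepsilon'=\exp(-T\log^2T)$, comparison of volumes gives
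$$\log\mathcal N(\varepsilon',\mathcal G)\ge d\log\frac R{2\varepsilon'}\sim c\log(1/\varepsilon')\log\log(1/\varepsilon').$$
As $\varepsilon'$ ranges over all small positive numbers, $\kappa(\mathcal G)\ge c$, a contradiction. The bound on $H(T)$ follows from (a).

For (ii), take $\varepsilon=4e^{-T/d}$, so that $\log\log(1/\varepsilon)\sim\log T$. If (a) held for arbitrarily large $T$, we would get $\kappa(\mathcal G)\le c$. So (b) holds for all large $T$. ■

**Proof of Theorem 3.3 (i)** Choose $c>\kappa(\mathcal G)$ and $\alpha'>\alpha$ with $c\alpha'<1$. Take a large $T$ and a subspace $V$ as in Lemma 4.5 (i).

Let $h\ge e^{-T}$ and $y\in\mathcal F$, and consider an $h$-separated subset of $\mathcal G\cap B_{y,h}$. Move each of its points into $V$, by a distance at most $he^{-T}$. The new points are $h(1-2e^{-T})$-separated, and they lie in a ball of radius $h(1+e^{-T})$ of $V+\mathbb Ry$. By Lemma 4.4 (i), their number is $O(T^{c\alpha'})$.

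Lemma 4.1 now gives (4.2) with $G_t=\mathcal G$ and $K=O(T^{c\alpha'})$. Lemma 4.2 shows that $\inf_h\Delta_\delta(h)=0$ for every $\delta>0$, and Lemma 4.3 concludes the proof. ■

**Proof of Theorem 3.3 (ii)** Choose positive $c<\kappa(\mathcal G)$ and $\beta'<\beta$ with $c\beta'=1+2\theta>1$, and take $\lambda>1$ from Lemma 4.4 (ii). Fix $q\in(0,1/6)$ and an integer $m\ge1$ such that
$$\lambda_1:=\lambda(1-q)-2q\ge q^{-1/m}.$$
Let $j_0$ be large. By Lemmas 4.4 (ii) and 4.5 (ii), for each $j\ge1$ there are a point $c_j$ and a subspace $V_j$ with
$$c_j+e^{-j-j_0}B_{V_j}\subset\mathcal G,$$
such that $B_{V_j}$ contains a $\lambda$-separated set $\{u_{j,1},\dots,u_{j,N_j}\}$ of size $N_j=\lceil(j+j_0)^{1+2\theta}\rceil$.

Fix a nonzero $x_0\in\mathcal G$ and $0<r<\min\{e^{-j_0-1}/4,\ \|x_0\|/(6m)\}$. For $0\le i<m$, put $R_{ij}=rq^{j-1+i/m}$. For every finite or infinite word $w$, put

$$
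z_{i,w}=\frac i{2m}x_0+\sum_{j\ge1}2^{-j-1}c_j+(1-q)\sum_{1\le j\le|w|}R_{ij}\,u_{j,w_j}.
$$

Since $2eq<1$, we have $2^{j+1}R_{ij}\le e^{-j-j_0}$. Thus $z_{i,w}$ is a countable convex combination of points of $\mathcal G$, and it belongs to $\mathcal G$. The triangle inequality gives three facts.

1. If $w$ is infinite, then $\|z_{i,w}-z_{i,w|(j-1)}\|\le R_{ij}$.
2. If $w,w'$ are infinite and $w|j\ne w'|j$, then $\|z_{i,w}-z_{i,w'}\|\ge\lambda_1R_{ij}$.
3. Points with different indices $i$ are more than $r$ apart.

For each $i$, make these points a cascade of total probability $1/m$, whose leaves have label 1 and total probability $\pi=1/(4m^2)$. Take $a_j=(j+j_0)^{-1-\theta}$ for $j\ge2$, and let $a_1$ be the remaining mass. If $j_0$ is large enough, then $a_1\ge1/(2m)$ and Lemma 2.1 applies. Class 0 is carried by a countable set and class 1 is nonatomic, so $L^*=0$.

If $h\ge r$, the window at each leaf contains its hub of level 1. This hub has probability $a_1>1/(4m)=\mathbf P\{Y=1\}$. With probability one, for large $n$, all leaves are therefore misclassified at all such radii.

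If $h<r$, there is a pair $(i,j)$ with $R_{ij}\le h<q^{-1/m}R_{ij}\le\lambda_1R_{ij}$. By facts 1–3, the radius $h$ is bad at level $j$ for cascade $i$. Lemma 2.1 (ii) gives $L_n(h)\ge\pi-o(1)$, uniformly in $h$, with probability one. ■

## References

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification, *Annals of the Institute of Statistical Mathematics*, Vol. 58, pp. 619–633.

[2] Aldaz, J.M. (2019). Boundedness of averaging operators on geometrically doubling metric spaces, *Annales Academiae Scientiarum Fennicae Mathematica*, Vol. 44, pp. 497–503.

[3] Arias-de-Reyna, J., Ball, K. and Villa, R. (1998). Concentration of the distance in finite dimensional normed spaces, *Mathematika*, Vol. 45, pp. 245–252.

[4] Assouad, P. and Quentin de Gromard, T. (2006). Recouvrements, dérivation des mesures et dimensions, *Revista Matemática Iberoamericana*, Vol. 22, pp. 893–953.

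[5] Beckner, W. (1975). Inequalities in Fourier analysis, *Annals of Mathematics*, Vol. 102, pp. 159–182.

[6] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension, *ESAIM: Probability and Statistics*, Vol. 10, pp. 340–355.

[7] Collins, B., Kumari, S. and Pestov, V.G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, *ESAIM: Probability and Statistics*, Vol. 24, pp. 914–934.

[8] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer–Verlag, New York.

[9] Forzani, L., Fraiman, R. and Llop, P. (2012). Consistent nonparametric regression for functional data under the Stone–Besicovitch conditions, *IEEE Transactions on Information Theory*, Vol. 58, pp. 6697–6708.

[10] Hanneke, S., Kontorovich, A., Sabato, S. and Weiss, R. (2021). Universal Bayes consistency in metric spaces, *The Annals of Statistics*, Vol. 49, pp. 2129–2150.

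[11] Kolmogorov, A.N. and Tihomirov, V.M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces, *American Mathematical Society Translations, Series 2*, Vol. 17, pp. 277–364.

[12] Kottman, C.A. (1970). Packing and reflexivity in Banach spaces, *Transactions of the American Mathematical Society*, Vol. 150, pp. 565–576.

[13] McDiarmid, C. (1989). On the method of bounded differences, in *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, Cambridge.

[14] Meister, A. (2016). Optimal classification and nonparametric regression for functional data, *Bernoulli*, Vol. 22, pp. 1729–1744.

[15] Pestov, V.G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III, arXiv:2512.17058.

[16] Preiss, D. (1979). Invalid Vitali theorems, in *Abstracta, 7th Winter School on Abstract Analysis*, pp. 58–60, Czechoslovak Academy of Sciences, Prague.

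[17] Rogers, C.A. (1963). Covering a sphere with spheres, *Mathematika*, Vol. 10, pp. 157–164.

[18] Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions, arXiv:2612.15441.

[19] Wells, J.H. and Williams, L.R. (1975). *Embeddings and Extensions in Analysis*, Springer–Verlag, New York.
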